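\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\CML}{\ensuremath{\mathsf{CML}}}
\newcommand{\PML}{\ensuremath{\mathsf{PML}}}
\newcommand{\DEXP}{\ensuremath{\mathsf{2EXPTIME}}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\gr}{\mathfrak{g}}
\newcommand{\Cred}{\mathrm{Cred}}
\newcommand{\du}{\langle U\rangle}
\newcommand{\bu}{[U]}
\newcommand{\PRO}{\mathbb{P}}
\newcommand{\OPP}{\mathbb{O}}
\newcommand{\lo}{\mathsf{low}}
\newcommand{\hi}{\mathsf{high}}
\newcommand{\op}{\mathsf{open}}
\newcommand{\bo}{\mathsf{both}}
\newcommand{\Low}{\mathrm{Low}}
\newcommand{\High}{\mathrm{High}}
\newcommand{\Open}{\mathrm{Open}}
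\newcommand{\Both}{\mathrm{Both}}

\title{Credulous Acceptability Has a Decidable Modal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An argument is credulously accepted if it belongs to an admissible set or, in the language of graphs, to a semi-kernel. This is a second-order notion, and two modal logics proposed to capture it, second-order modal logic and poison modal logic, are undecidable. We determine the modal logic of the notion itself. Credulous modal logic (\CML) extends basic modal logic with the universal modality and with a constant that holds at exactly the credulously accepted arguments. We prove that \CML{} has the finite model property and that its satisfiability problem is \DEXP-complete. Its validities are the consequences, in the $\mu$-calculus with the universal modality, of two principles: the credulously accepted arguments defend themselves, and they include every definable admissible set. The finite model property and the complexity bound survive the addition of a constant for the grounded extension.
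\end{abstract}

\section{Introduction}

An argumentation framework \cite{dung} is a directed graph whose nodes are arguments and whose edges are attacks. A set of arguments is \emph{admissible} if it contains no attack and answers every attack on its members. An argument is \emph{credulously accepted} if some admissible set contains it. Modal logic with the universal modality can say that a given set is admissible \cite{grossi10}, but credulous acceptance quantifies over such sets. Grossi and Rey \cite{gr} asked what modal reasoning underlies this notion. They approached it through the Poison Game of Duchet and Meyniel \cite{dm}, and proposed an infinitary formula of a new logic, poison modal logic (\PML), to express that credulously accepted arguments exist. They also showed that \PML{} lacks the finite model property and that a multi-modal version of it is undecidable. The logics of the Poison Game turned out to be undecidable already over one relation \cite{zma}. This leaves open whether credulous acceptance is itself the source of the trouble, or whether some decidable modal logic can express it.

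\paragraph{Contribution}
We answer this question by adding credulous acceptance to the modal language directly, as a constant $\cc$ with its full second-order meaning. The resulting logic \CML{} is decidable, and in fact \DEXP-complete. It is the same over finite and over arbitrary frameworks. It is axiomatized, relative to the $\mu$-calculus with the universal modality, by one axiom and one schema (Theorem~\ref{thm:main}). So although no fixpoint formula defines $\cc$, all modal laws of $\cc$ follow from reasoning about admissible sets that fixpoint formulas do define.

The difficulty lies in $\neg\cc$. To make it true at an argument one must keep that argument out of \emph{every} admissible set, including undefinable ones, and both unravelling and filtration can create new admissible sets. We show that it is enough to control finitely many admissible sets, which are winning regions of parity games. Two applications follow. We determine which sets of arguments of a finite framework can become the credulously accepted ones in a bounded morphic preimage. We also obtain a decidable logic for both credulous and skeptical acceptance under the complete semantics.

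\paragraph{Related work}
The view of frameworks as Kripke frames that we adopt is due to Grossi \cite{grossi10}; see \cite{survey} for a survey. Second-order modal logic expresses the main argumentation semantics \cite{grossi13}, but is undecidable \cite{fine}. Encodings in the dynamic logic of propositional assignments \cite{dhp} fix a finite set of arguments in advance, whereas a formula of \CML{} ranges over frameworks of every size. Gabbay and Grossi \cite{gg} studied when two arguments should count as equivalent, with bisimulation as a main tool. Our problem resembles that of model-theoretic conservative extensions, which asks whether every model of one modal theory can be expanded to a model of another. That problem is undecidable \cite{lww}, so our proof has to use special features of admissibility. From the literature we take type elimination \cite{pratt} and the positional determinacy of parity games \cite{ej,zielonka}.

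\paragraph{Outline}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:cml} defines \CML{} and states the main theorem. Section~\ref{sec:cert} characterizes satisfiability by finite certificates, which gives the finite model property and the axiomatization. Section~\ref{sec:complexity} settles the complexity. Section~\ref{sec:disc} gives the applications and concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Frames and Admissibility}

As in \cite{grossi10,gr}, a framework is a frame $(W,R)$, possibly infinite, in which $wRv$ means that $w$ \emph{is attacked by} $v$. We then call $v$ a \emph{successor} of $w$, and say that there is an edge from $w$ to $v$. A set $X\subseteq W$ \emph{attacks} $w$ if $w$ has a successor in $X$. It \emph{defends} $w$ if it attacks every successor of $w$. It is \emph{admissible}, or a \emph{semi-kernel} of $(W,R)$, if it defends all its members and attacks none of them. Maximal admissible sets are called \emph{preferred}. We write $\Cred(W,R)$ for the union of all admissible sets.

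\begin{fact}[Dung \cite{dung}]\label{fact:dung}
If $X$ is admissible and defends $w$, then $X\cup\{w\}$ is admissible. Every admissible set is contained in a preferred set, and a preferred set contains every node that it defends.
\end{fact}

\subsection{Parity Games}

In a parity game two players, $\PRO$ and $\OPP$, move along the edges of a possibly infinite graph. Each position has a priority, taken from a finite set of integers. A player who has to move and cannot do so loses. An infinite play is won by $\OPP$ if and only if the largest priority occurring infinitely often is even.

\begin{fact}[\cite{ej,zielonka}]\label{fact:parity}
Every position of a parity game is winning for one of the players. Each player has a positional strategy that wins from all of that player's winning positions.
\end{fact}

\section{Credulous Modal Logic (\CML)}\label{sec:cml}

\subsection{Syntax \& Semantics}

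The formulas of \CML{} are given by
\[
\phi ::= p \mid \cc \mid \neg\phi \mid \phi\wedge\phi \mid \lozenge\phi \mid \du\phi ,
\]
where $p$ ranges over atoms and $\du\phi$ says that $\phi$ holds somewhere in the model. The duals of $\lozenge$ and $\du$ are $\square$ and $\bu$. A \emph{model} is a Kripke model $(W,R,V)$ in which $\cc$ is treated as one more atom. A model \emph{of} $\phi$ is one in which $\phi$ holds at some node.

\begin{definition}[Standard model]
A model $(W,R,V)$ is \emph{standard} if $V(\cc)=\Cred(W,R)$. A formula is \emph{satisfiable} if it has a standard model. The logic \CML{} consists of the formulas true at all nodes of all standard models.
\end{definition}

\subsection{Validity and Expressivity: Examples}

The formula $\du\cc$ says that there is a non-empty semi-kernel. On finite graphs this is the property decided by the Poison Game \cite{dm}. The constant $\cc$ is false on a reflexive point and true on a cycle of length two. Hence it is not invariant under bisimulation, and the $\mu$-calculus cannot define it, even with the universal modality.

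The following two principles hold in all standard models, directly from the definitions. In the second, $\psi$ is any closed formula of the $\mu$-calculus with the universal modality, and may contain $\cc$.
\begin{align}
&\bu(\cc\to\square\lozenge\cc) \tag{A1}\\
&\bu\bigl(\psi\to\square(\neg\psi\wedge\lozenge\psi)\bigr)\to\bu(\psi\to\cc) \tag{A2}
\end{align}
The converse of (A1) fails at an argument whose only two attackers attack each other.

\begin{example}\label{ex:odd}
Consider $\neg\cc\wedge\square(\neg\cc\wedge\square p)\wedge\bu\bigl(p\to(\cc\wedge\lozenge\top\wedge\square p)\bigr)$, true at a node $w$ of a standard model. Let $X$ be admissible. By Fact~\ref{fact:dung}, $X$ fails to attack some successor $v$ of $w$, and also some successor $u$ of $v$. So $u$ is a $p$-node that $X$ neither contains nor attacks. Thus the formula requires a subframework in which every argument is credulously accepted, but every admissible set leaves some argument undecided. It is satisfiable by Theorem~\ref{thm:char} below: take a path $w,v,u$ with a loop at $u$, and make $p$ and $\cc$ true at $u$ only.
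\end{example}

\subsection{The Main Theorem}

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Every satisfiable formula has a finite standard model.
\item[(b)] A formula $\phi$ belongs to \CML{} if and only if $\alpha\to\phi$ is true throughout all models, standard or not, for some finite conjunction $\alpha$ of (A1) and instances of (A2).
\item[(c)] Satisfiability for \CML{} is \DEXP-complete.
\end{enumerate}
\end{theorem}

For instance, given a formula $\psi$ without $\cc$, one can decide whether every directed graph on which $\psi$ can be made true everywhere has a non-empty semi-kernel. The answer is the same for finite graphs as for all graphs. Indeed, the question is whether $\bu\psi\to\du\cc$ is in \CML.

\section{Certificates of Satisfiability}\label{sec:cert}

\subsection{Types, Hypotheses and Certificates}

Fix a formula $\phi$, and let $\Sigma$ consist of the subformulas of $\phi$ and of $\lozenge\neg\lozenge\cc$. A \emph{type} is a set $t\subseteq\Sigma$ that respects $\neg$ and $\wedge$ and does not contain both $\cc$ and $\lozenge\neg\lozenge\cc$. Let $\Theta$ be the set of types, $C$ the set of types containing $\cc$, and $N=\Theta\setminus C$. In a model of (A1), the formulas of $\Sigma$ true at a node $w$ form a type $\tau(w)$.

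We write $t\leadsto s$ if $\psi\in s$ implies $\lozenge\psi\in t$ for all $\lozenge\psi\in\Sigma$. A \emph{demand} of $t$ is a formula $\psi$ with $\lozenge\psi\in t$. A type $s$ \emph{meets} this demand if $t\leadsto s$ and $\psi\in s$. The definition of a type gives:
\begin{equation}\label{eq:cdemand}
\text{if $t\in C$ and $t\leadsto s$, then $\cc$ is a demand of $s$.}
\end{equation}

The idea behind certificates is as follows. We want a graph in which no admissible set $X$ contains a node with a type in $N$. We set aside some reference nodes and make guesses about how $X$ treats them. A node is kept out of $X$ by giving it, for each guess, a successor that $X$ does not attack if the guess is right. Such a successor may also have to stay outside $X$ if some other guess is right, so guesses come in pairs. When both are right the successor must be undecided, as in Example~\ref{ex:odd}, and odd cycles are used to achieve this.

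Formally, let $T\subseteq\Theta$, and let $Z$ be a family of sets $Z_g\subseteq T\cap N$, one for each $g\subseteq C$. A \emph{hypothesis} is either a set $f\subseteq\Theta$, called \emph{plain}, or a symbol $g^*$ with $g\subseteq C$, called \emph{improved}. From now on $p$ and $q$ range over hypotheses. Put
\[
f^-=\Theta\setminus f,\qquad f^+=f,\qquad (g^*)^-=\Theta\setminus g,\qquad (g^*)^+=g\cup Z_g .
\]
Intuitively, $p^-$ lists the types for which we have a node outside $X$, and $p^+$ those for which we have a node that $X$ does not attack.

\begin{definition}[Derivation rules]\label{def:rules}
Given $(T,Z)$, let $\Low$, $\High$, $\Open$ and $\Both$ be the least predicates closed under the following rules, in which all types range over $T$.
\begin{enumerate}
\item $\Low(t,p)$ holds if $t\in p^-$, or if $\High(s,p)$ for some $s$ with $t\leadsto s$.
\item $\High(t,p)$ holds if $t\in p^+$, or if $\Open(t,p)$.
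\item $\Open(t,p)$ holds if every demand of $t$ is met by some $s$ with $\Low(s,p)$ and, in case $t\in N$, for every $g\subseteq C$ there is $s$ with $t\leadsto s$ and $\Both(s,p,g^*)$.
\item Let $(p_i,q_i)$ be $(p,q)$ for even $i$ and $(q,p)$ for odd $i$. Then $\Both(t,p,q)$ holds if there is a path $t=t_0\leadsto\dots\leadsto t_k$, with $k\geq0$ and $\Open(t_i,q_i)$ for all $i<k$, that satisfies one of two \emph{end conditions}:
\begin{enumerate}
\item[(E1)] $t_k\in p_k^-\cap q_k^+$;
\item[(E2)] $t_k=t_j$ for some $j$ such that $k-j$ is odd and at least $3$.
\end{enumerate}
\end{enumerate}
\end{definition}

\begin{definition}[Certificate]
The pair $(T,Z)$ is a \emph{certificate} for $\phi$ if the following hold, again with all types ranging over $T$.
\begin{enumerate}
\item[(C1)] Every demand of every type is met by some type.
\item[(C2)] For all $t\in N$ and $f\subseteq\Theta$ there is $s$ with $t\leadsto s$ and $\High(s,f)$.
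\item[(C3)] If $t\in Z_g$, then every demand of $t$ is met by some $s$ with $\Low(s,g)$, and for every $f\subseteq\Theta$ there is $s$ with $t\leadsto s$ and $\Both(s,g,f)$.
\item[(C4)] Some type contains $\phi$. For each $\du\psi\in\Sigma$ and each $t$, we have $\du\psi\in t$ if and only if some type contains $\psi$.
\end{enumerate}
\end{definition}

The usual induction on formulas gives the next fact.

\begin{fact}\label{fact:truth}
Let $T$ satisfy (C4). Label the nodes of a frame with types, using exactly the types in $T$. Suppose that every edge respects $\leadsto$, and that every demand of a node's type is met by the type of a successor. Then, under the valuation read off the labels, each node satisfies exactly the formulas of $\Sigma$ in its type.
\end{fact}

\subsection{From Models to Certificates}

Let $\mathcal M=(W,R,V)$ be any model of (A1). Number the types $1,\dots,|\Theta|$ so that those in $N$ come after those in $C$, and write $\mathrm{rk}(t)$ for the number of $t$. The \emph{top type} of an infinite path in $\mathcal M$ is the last type in this order that occurs infinitely often on it.

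A hypothesis $p$ \emph{covers} the pair $(w,\lo)$ if $\tau(w)\in p^-$, and the pair $(w,\hi)$ if $\tau(w)\in p^+$. For $f\subseteq\Theta$, the parity game $\mathcal G_f$ has these pairs as positions. From $(w,\lo)$, player $\OPP$ moves to $(v,\hi)$ for a successor $v$ of $w$. From $(w,\hi)$, player $\PRO$ moves to $(v,\lo)$ for a successor $v$ of $w$. A position at $w$ has priority $2\,\mathrm{rk}(\tau(w))$ if $f$ covers it, and $2\,\mathrm{rk}(\tau(w))-1$ otherwise. Thus $\OPP$ wins an infinite play exactly when its top type occurs infinitely often at covered positions. Let
\[
E_f=\{w\in W\mid \PRO\text{ wins }\mathcal G_f\text{ from }(w,\lo)\}.
\]
Then $\PRO$ wins from $(w,\hi)$ if and only if $E_f$ attacks $w$.

\begin{lemma}\label{lem:Ef}
The set $E_f$ is admissible. It is defined, uniformly in $\mathcal M$, by a formula $e_f$ of the $\mu$-calculus with the universal modality.
\end{lemma}
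\begin{proof}
If $w\in E_f$, then $\PRO$ wins from $(v,\hi)$ for every successor $v$ of $w$. So $E_f$ defends $w$.

Suppose $w_0,w_1\in E_f$ and $w_0Rw_1$. Let $\PRO$'s winning strategy from $(w_0,\lo)$ choose $w_2,w_4,\dots$, and let her winning strategy from $(w_1,\lo)$ choose $w_3,w_5,\dots$, each treating the other's choices as moves of $\OPP$. Neither strategy gets stuck. We obtain two infinite plays won by $\PRO$, with the same top type, in which each $w_i$ with $i\geq 1$ occurs once as $\lo$ and once as $\hi$. But $f$ covers one of $(w_i,\lo)$ and $(w_i,\hi)$. So $\OPP$ wins one of the two plays, a contradiction.

For definability we use the standard formula for a winning region \cite{ej,wal}, taking two moves at a time:
\[
e_f=\eta_DX_D\dots\eta_1X_1.\ \bigvee_{t\in\Theta}\Bigl(\chi_t\wedge\square\bigvee_{s\in\Theta}\bigl(\chi_s\wedge\lozenge X_{d(t,s)}\bigr)\Bigr).
\]
Here $D=2|\Theta|$, the formula $\chi_t$ describes the type $t$, and $\eta_d$ is $\nu$ for odd $d$ and $\mu$ for even $d$. The index $d(t,s)$ is the larger of the priorities of a $\lo$ position of type $t$ and a $\hi$ position of type $s$.
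\end{proof}

\begin{proposition}\label{prop:nec}
Let $\mathcal M$ be a model of $\phi$ and (A1) such that $E_f\subseteq V(\cc)$ for all $f\subseteq\Theta$. Then $\phi$ has a certificate $(T,Z)$ in which $T$ is the set of types of $\mathcal M$.
\end{proposition}
\begin{proof}
Put $T=\tau[W]$ and $Z_g=\{\tau(w)\mid\tau(w)\in N\text{ and $E_g$ does not attack $w$}\}$. Conditions (C1) and (C4) are clear. Fix for each $f$ a positional strategy $\sigma_f$ for $\OPP$ as in Fact~\ref{fact:parity}. For $w\notin E_f$ it gives a successor $\sigma_f(w)$ that $E_f$ does not attack. Put $E_{g^*}=E_g$ and $\sigma_{g^*}=\sigma_g$. Since $g^*$ covers every position that $g$ covers, we have for every hypothesis $p$:
\begin{quote}
$(\dagger)$ On an infinite play that starts in a position winning for $\OPP$ and follows $\sigma_p$, the top type occurs infinitely often at positions covered by $p$.
\end{quote}

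\smallskip\noindent\fbox{Tasks} Introduce a blank $\circ$ with $\circ^-=\circ^+=\Theta$. A \emph{task} is a triple $(w,p,q)$, where $p$ and $q$ are hypotheses or blanks, not both blank, such that $w\notin E_p$ if $p\neq\circ$, and $E_q$ does not attack $w$ if $q\neq\circ$. The task is \emph{solved} if
\[
\Low(\tau(w),p)\ \text{ when }q=\circ,\qquad \High(\tau(w),q)\ \text{ when }p=\circ,
\]
and $\Both(\tau(w),p,q)$ otherwise. It is \emph{covered} if $\tau(w)\in p^-\cap q^+$. Covered tasks are solved. From $(w,p,q)$ we allow three kinds of steps:
\begin{itemize}
\item a \emph{main step} to $(\sigma_p(w),q,p)$, if $p\neq\circ$;
\item a \emph{demand step} to $(v,q,\circ)$, if $q\neq\circ$ and $wRv$;
\item a \emph{test step} to $(\sigma_g(w),q,g^*)$, if $q\neq\circ$, $\tau(w)\in N$ and $g\subseteq C$.
\end{itemize}
Each step leads to a task. For test steps this uses $E_g\subseteq V(\cc)$, which gives $w\notin E_g$. By Rule~3, if $q\neq\circ$ and all demand and test steps from $(w,p,q)$ lead to solved tasks, then $\Open(\tau(w),q)$ holds.

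We show that every task is solved. This suffices. If $\tau(w)\in N$, the task $(\sigma_f(w),\circ,f)$ yields (C2). If moreover $E_g$ does not attack $w$, the tasks $(v,g,\circ)$ with $wRv$ and the tasks $(\sigma_f(w),g,f)$ yield (C3).

\smallskip\noindent\fbox{Continuing from an unsolved task} If $(w,p,\circ)$ is unsolved, its main step leads to an unsolved task, by Rule~1. If $(w,\circ,q)$ is unsolved, some demand or test step leads to an unsolved task, by Rule~2.

Now let $(w,p,q)$ be unsolved with no blank. Take main steps forever, through tasks $(w_i,p_i,q_i)$. The path $w_0w_1\dots$ is a play from $(w,\lo)$ following $\sigma_p$, and also a play from $(w,\hi)$ following $\sigma_q$. If its top type occurs infinitely often at both even and odd indices, then some initial segment satisfies (E2). Otherwise it eventually occurs at only one parity, and applying $(\dagger)$ to both plays gives an initial segment satisfying (E1). Let $w_0\dots w_k$ be the shortest initial segment satisfying an end condition. As the task is unsolved, $\Open(\tau(w_i),q_i)$ fails for some $i<k$. So a demand or test step leads from $(w_i,p_i,q_i)$ to an unsolved task. By the choice of $k$, the tasks with indices $0,\dots,i$ are not covered.

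Hence, if some task is unsolved, there is an infinite sequence of steps through uncovered tasks in which infinitely many steps are not main steps. We show that this is impossible.

\smallskip\noindent\fbox{Tracks} Every step has the form $(w,p,q)\mapsto(w',q,p')$. So the entries of the tasks form two \emph{tracks}, each of which alternates between the first slot (mode $\lo$) and the second slot (mode $\hi$). A task is covered when each track's entry covers the current node in that track's mode. The track in mode $\hi$ always keeps its entry. The track in mode $\lo$ keeps its entry in a main step. In the other steps it is \emph{reset}, to a blank or to an improved hypothesis.

Suppose there are finitely many test steps. Then a later demand step makes one track blank, and that track stays blank. The other track has a hypothesis $p$. Whenever it is in mode $\lo$, only a main step is possible. So it keeps $p$ and follows $\sigma_p$, and $(\dagger)$ gives a covered task.

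Suppose there are infinitely many test steps. Then the top type is in $N$. Once a track has been reset, its entries are blank or improved, and they cover every node with a type in $N$. In mode $\lo$ this is because $N\subseteq(g^*)^-$, and in mode $\hi$ it is the definition of $Z_g$. At least one track is reset. If both are, then every late enough task of the top type is covered. If one is never reset, it keeps a hypothesis $p$ and follows $\sigma_p$. By $(\dagger)$ it covers the top type infinitely often, and we again obtain a covered task. This completes the proof.
\end{proof}

\subsection{From Certificates to Finite Standard Models}

\begin{proposition}\label{prop:suff}
If $(T,Z)$ is a certificate for $\phi$, then $\phi$ has a finite standard model whose set of types is $T$.
\end{proposition}

We build a finite frame whose nodes are labelled with types, and then prove in two lemmas that exactly the nodes with a type in $C$ are credulously accepted. Throughout this subsection, types range over $T$, and $g$ ranges over subsets of $C\cap T$.

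\paragraph{Blocks and reference nodes}
A \emph{block} is a copy of $T\times\{0,1\}$, with an edge from $(t,e)$ to $(s,1-e)$ whenever $t\leadsto s$. The node $(t,e)$ has type $t$. \emph{Side} $e$ of the block is the set $\{(t,e)\mid t\in C\}$. To create a \emph{fresh node} of type $t$, we add a node $x$, a new block, and edges from $x$ to all nodes $(s,1)$ of that block with $t\leadsto s$. We call these the \emph{block successors} of $x$.

We begin with a fresh node $b_t$ of each type $t$, and with a node $a_{t,g}$ of type $t$ for each $g$ and each $t\in Z_g$. The nodes $a_{t,g}$ are called \emph{anchors}; they have no blocks, and receive their successors below. The nodes $b_t$ and the anchors are the \emph{reference nodes}.

A \emph{scenario} is a pair $\pi=(p,r)$, where $p$ is a hypothesis with $p^+\subseteq T$, and $r$ assigns to each $t\in p^+$ a reference node of type $t$. It is \emph{plain} if $p$ is plain. There are finitely many scenarios. Two are associated with each $g$. The scenario $\pi_g$ has hypothesis $g$ and $r(t)=b_t$. The scenario $\pi_g^*$ has hypothesis $g^*$, with $r(t)=b_t$ for $t\in g$ and $r(t)=a_{t,g}$ for $t\in Z_g$.

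\paragraph{Four procedures}
For each derivable statement of Definition~\ref{def:rules}, fix a rule instance that derives it from statements derived at earlier stages. Each procedure below is called only when the corresponding statement is derivable. It uses the types supplied by the fixed rule instance, and returns a node of type $t$. Repeated calls create separate copies. Let $\pi=(p,r)$.
\begin{itemize}
\item $\lo(t,\pi)$ creates and returns a fresh node $x$, which we call a \emph{low node}. If $t\in p^-$, it adds edges from $x$ to the block successors of $b_t$. Otherwise it adds an edge from $x$ to $\hi(s,\pi)$.
\item $\hi(t,\pi)$ returns $r(t)$ if $t\in p^+$, and $\op(t,\pi)$ otherwise.
\item $\op(t,\pi)$ creates and returns a node $x$ with no block, which we call an \emph{open node}. For each demand of $t$ it adds an edge from $x$ to $\lo(s,\pi)$. If $t\in N$, it also adds for each $g$ an edge from $x$ to $\bo(s,\pi,\pi_g^*)$.
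\item $\bo(t,\pi,\rho)$ uses the path $t_0,\dots,t_k$ of Rule~4. Let $(\pi_i,\rho_i)$ be $(\pi,\rho)$ for even $i$ and $(\rho,\pi)$ for odd $i$. Put $x_i=\op(t_i,\rho_i)$ for $i<k$. If (E1) holds, let $x_k$ be the reference node that $\rho_k$ assigns to $t_k$. Otherwise let $x_k=x_j$, with $j$ as in (E2). The procedure adds an edge from $x_i$ to $x_{i+1}$ for each $i<k$, and returns $x_0$.
\end{itemize}
Every call terminates, because recursive calls concern statements derived earlier.

\paragraph{The frame}
The construction has three steps.
\begin{enumerate}
\item Using (C3), give each anchor $a_{t,g}$ a successor $\lo(s,\pi_g)$ for each demand of $t$, and a successor $\bo(s,\pi_g,\rho)$ for each plain scenario $\rho$.
\item Using (C2), make one call $\hi(s,\rho)$ with $t\leadsto s$ for each $t\in N$ and each plain scenario $\rho$. Let $h_{t,\rho}$ be the node returned.
\item For each $t\in N$, add edges from every fresh node and every block node of type $t$ to all the nodes $h_{t,\rho}$.
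\end{enumerate}
The frame is finite, and all edges respect $\leadsto$. All demands are met: by (C1) for fresh nodes and block nodes, and by construction for open nodes and anchors. By Fact~\ref{fact:truth} we have a model of $\phi$. The next two lemmas show that it is standard, and so prove Proposition~\ref{prop:suff}.

\begin{lemma}\label{lem:neg}
No admissible set contains a node with a type in $N$.
\end{lemma}
\begin{proof}
It suffices to consider a preferred set $X$. Call a scenario $(p,r)$ \emph{true} if $X$ attacks no node $r(t)$, and $X$ contains no reference node with a type in $p^-$. We prove the following by induction on calls.
\begin{enumerate}
\item[(i)] If $\pi$ is true, then $\lo(t,\pi)\notin X$.
\item[(ii)] If $\pi$ is true, then $X$ does not attack $\hi(t,\pi)$.
\item[(iii)] If $\pi$ is true, then $X$ contains none of the successors that a call $\op(t,\pi)$ gives to its node.
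\item[(iv)] If $\pi$ is true, then $\bo(t,\pi,\rho)\notin X$. If $\rho$ is true, then $X$ does not attack $\bo(t,\pi,\rho)$.
\end{enumerate}

\noindent\fbox{(i)} Let $x=\lo(t,\pi)$. If $t\in p^-$, then $b_t\notin X$, and every successor of $b_t$ is a successor of $x$, including those added in Step~3. If $x$ were in $X$, then $X$ would defend $b_t$ and hence contain it. If $t\notin p^-$, then by (ii) $x$ has a successor that $X$ does not attack.

\smallskip\noindent\fbox{(ii), (iii)} Claim (iii) follows from (i) and (iv). The node $\hi(t,\pi)$ is either $r(t)$, or an open node that receives no further successors. So (ii) follows from the truth of $\pi$ and from (iii).

\smallskip\noindent\fbox{(iv)} Call an index $i$ \emph{in-bad} if $\pi_i$ is true and $x_i\in X$. Call it \emph{out-bad} if $\rho_i$ is true and $X$ attacks $x_i$. Let $i<k$. If $i$ is in-bad, then $X$ attacks $x_{i+1}$, so $i+1$ is out-bad. If $i$ is out-bad, then by (iii) the successor of $x_i$ in $X$ must be $x_{i+1}$, so $i+1$ is in-bad. Therefore, if (iv) fails, the indices $0,\dots,k$ are alternately in-bad and out-bad. Under (E1), the index $k$ is neither, by the definition of a true scenario. Under (E2), $X$ both contains and attacks $x_j=x_k$, since $k-j$ is odd. Both cases are impossible.

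\smallskip
Now let $f$ be the set of types of the reference nodes in $X$, and let $r$ choose such a node for each type in $f$. The plain scenario $\rho=(f,r)$ is true. By (ii) and (iv), every fresh node, block node and anchor with a type in $N$ has a successor that $X$ does not attack. So none of these nodes is in $X$.

It follows that $f$ is a set $g\subseteq C$ and that $\rho=\pi_g$. By (i) and (iv), no successor of an anchor $a_{t,g}$ is in $X$. Hence $\pi_g^*$ is true as well. Finally, every open node with a type in $N$ has a successor of the form $\bo(s,\pi,\pi_g^*)$. By (iv) this successor is not attacked, so the open node is not in $X$.
\end{proof}

\begin{lemma}\label{lem:pos}
Every node with a type in $C$ belongs to an admissible set.
\end{lemma}
\begin{proof}
We repeatedly use \eqref{eq:cdemand} and (C1). The members of side $e$ of a block have all their successors in that block, with second coordinate $1-e$. Side $e$ attacks these successors, so each side is admissible. Moreover, for a fresh node $x$:
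\begin{itemize}
\item if the type of $x$ is in $C$, then side $0$ of its block attacks all its block successors;
\item if $\cc$ is a demand of the type of $x$, then side $1$ of its block attacks $x$.
\end{itemize}
This handles block nodes and, by Fact~\ref{fact:dung}, the nodes $b_t$ with $t\in C$.

\smallskip\noindent\fbox{Low nodes} Let $z$ be a low node with a type in $C$. We build a set $Y(z)$ along a chain of such nodes that starts at $z$. At the current node $z'=\lo(t,\pi)$, put $z'$ and side $0$ of its block into $Y(z)$. If $t\in p^-$, also add side $0$ of the block of $b_t$, and stop. Otherwise $z'$ has one successor $y=\hi(s,\pi)$ outside its block, and $\cc$ is a demand of $s$. If $y=b_s$, add side $1$ of the block of $b_s$, and stop. If $y$ is an open node or an anchor, continue with the low successor of $y$ that was created for the demand $\cc$.

Passing through an open node keeps the scenario and moves to a statement derived earlier. Passing through an anchor changes the scenario to some $\pi_g$, which refers to no anchors, so it happens at most once. Hence the chain stops.

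By construction $Y(z)$ defends its members. It uses side $0$ of the blocks of its low nodes, and one side of the block of a single reference node. A successor of a member is an open node, a reference node, or a node in the half of a block that $Y(z)$ does not use. So $Y(z)$ attacks none of its members, and is admissible.

\smallskip\noindent\fbox{Open nodes} Let $x$ be an open node with a type in $C$. By Fact~\ref{fact:dung} it suffices to find an admissible set that defends $x$. Let $Y_0$ be the union of the sides $1$ of the blocks of the low successors of $x$. It is admissible and attacks all these successors.

The node $x$ has a further successor only if it is a node $x_i$ of a call to $\bo$. That successor is $y=x_{i+1}$, and $y\neq x$ because $k-j\geq3$ in (E2). If $y=b_s$, add side $1$ of its block to $Y_0$. Otherwise $y$ is an open node or an anchor. Let $z$ be its low successor for the demand $\cc$, and take $Y_0\cup Y(z)$. Every low node has exactly one predecessor. For a low node of $Y(z)$ this predecessor is $y$, an anchor, or a node returned by $\hi$, so it is not $x$. Thus $Y(z)$ and $Y_0$ use different blocks, and neither contains a successor of a member of the other. Their union is admissible and defends $x$.
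\end{proof}

\subsection{Characterization}

\begin{theorem}\label{thm:char}
For every formula $\phi$, the following are equivalent.
\begin{enumerate}
\item $\phi$ has a standard model.
\item $\phi$ has a model of (A1) in which every admissible set is contained in $V(\cc)$.
\item $\phi$ has a model of (A1) and of the instances of (A2) for the formulas $e_f$, $f\subseteq\Theta$.
\item $\phi$ has a certificate.
\item $\phi$ has a finite standard model.
\end{enumerate}
\end{theorem}
\begin{proof}
The implications from 5 to 1, from 1 to 2, and from 2 to 3 are immediate. In a model as in 3, Lemma~\ref{lem:Ef} gives $E_f\subseteq V(\cc)$ for every $f$, so Proposition~\ref{prop:nec} gives 4. Proposition~\ref{prop:suff} leads from 4 to 5.
\end{proof}

Theorem~\ref{thm:main}(a) is the equivalence of 1 and 5. Theorem~\ref{thm:main}(b) follows from the soundness of (A1) and (A2), and from the equivalence of 1 and 3 applied to $\neg\phi$.

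\section{Complexity}\label{sec:complexity}

The two propositions of this section prove Theorem~\ref{thm:main}(c).

\subsection{Upper Bound}

\begin{proposition}\label{prop:upper}
Satisfiability for \CML{} is in \DEXP.
\end{proposition}
\begin{proof}
We search for a certificate. Try each set $\Gamma$ of formulas $\du\psi\in\Sigma$. Initially, let $T$ consist of the types $t$ whose formulas of the form $\du\psi$ are those of $\Gamma$, and for which $\psi\in t$ implies $\du\psi\in t$ whenever $\du\psi\in\Sigma$. Let each $Z_g$ be $T\cap N$. Now repeat the following until nothing changes. Compute the four predicates. Delete from $T$, and from all $Z_g$, the types violating (C1) or (C2). Delete from each $Z_g$ the types violating (C3). At the end, accept if (C4) holds.

If the procedure accepts, it has found a certificate. Conversely, any certificate is contained in the initial pair for some $\Gamma$. The predicates grow with $T$ and $Z$, so no element of the certificate is ever deleted, and the procedure accepts.

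There are $2^{O(|\Theta|)}$ statements and $2^{O(|\Theta|)}$ possible deletions. Applicability of Rule~4 is a reachability question on $T\times\{0,1\}$. Since $|\Theta|\leq2^{|\Sigma|}$, the total time is doubly exponential in the size of $\phi$.
\end{proof}

\subsection{Lower Bound}

We use a convenient form of alternating machine. It has a tape $w\in\{0,1\}^{2^n}$, with $n$ given in unary, and a head position $i$ modulo $2^n$. Each state $q$ has a set $\mathrm{Next}(q)$ of states and one instruction: \emph{read} $0$, \emph{read} $1$, \emph{left}, \emph{right}, \emph{scramble} or \emph{accept}. A configuration $(q,i,w)$ is \emph{legal} unless $q$ reads $b$ and $w(i)\neq b$. A non-accepting configuration has one or two \emph{outcomes} $(i',w')$. Reading changes nothing, and left and right move the head. Scrambling has two outcomes, one for each value of $w'(i)$, and leaves the other cells unchanged.

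Inductively, a configuration is \emph{winning} if it is legal and either it is accepting, or for every outcome $(i',w')$ some $(q',i',w')$ with $q'\in\mathrm{Next}(q)$ is winning. The initial configuration is $(q_0,0,\vec0)$. The machine \emph{terminates} if there is no infinite run of legal configurations from it.

It is \DEXP-hard to decide whether the initial configuration of a terminating machine is winning. Indeed, \DEXP{} is alternating exponential space \cite{cks}, and a binary alternating Turing machine that halts on all paths can be simulated, with its input built into the states. Existential choices are made by $\mathrm{Next}$. To write $b$, scramble, and then choose between reading $1-b$ and accepting, or reading $b$ and continuing. To branch universally, remember the scanned bit, scramble, branch on the new bit, and write the old one back.

\begin{proposition}
Satisfiability for \CML{} is \DEXP-hard.
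\end{proposition}
\begin{proof}
Given a terminating machine, use atoms to give each node exactly one label: \emph{root}, a \emph{literal} $(j,b)$ with $j<2^n$ and $b\in\{0,1\}$, or a \emph{control} $(q,i)$. Let $\phi$ say that the current node is a root and that the following hold everywhere.
\begin{enumerate}
\item A literal $(j,b)$ has a successor, and all its successors are literals $(j,1-b)$.
\item Roots and controls satisfy $\neg\cc$.
\item Every successor of a root is a literal $(j,1)$ or a control $(q_0,0)$.
\item Let $(q,i)$ be a non-accepting control. Each of its successors is a literal, or a control $(q',i')$ with $q'\in\mathrm{Next}(q)$ and $i'$ the new head position. If $q$ scrambles, none of them is a literal with address $i$.
\item If $q$ reads $b$, a control $(q,i)$ has a literal $(i,1-b)$ as a successor.
\end{enumerate}
To obtain polynomial size, give each node an extra field. Require, bit by bit, that the extra field of each successor of a non-accepting control is a copy of that control's label. Conditions 4 and 5 then compare two fields of a single node. We claim that $\phi$ is satisfiable if and only if the initial configuration is winning.

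\smallskip\noindent\fbox{Left-to-right} In a standard model of $\phi$, let $X_w$ be the set of all nodes labelled with a literal $(j,w(j))$. By condition 1 it is admissible and attacks every literal $(j,1-w(j))$. By condition 2 and Fact~\ref{fact:dung}, every root and every control has, for each $w$, a successor that $X_w$ does not attack. In particular, some control $(q_0,0)$ is not attacked by $X_{\vec0}$.

Suppose $X_w$ does not attack a control $x$ labelled $(q,i)$. Then every literal successor of $x$ has the form $(j,1-w(j))$. So $(q,i,w)$ is legal, by condition 5. If $q$ is not accepting, let $(i',w')$ be an outcome. By condition 4, $w'$ agrees with $w$ at the addresses of the literal successors of $x$, so $X_{w'}$ attacks all of them. Hence some control successor $(q',i')$ of $x$ is not attacked by $X_{w'}$. As the machine terminates, well-founded induction shows that the initial configuration is winning.

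\smallskip\noindent\fbox{Right-to-left} Take a finite tree of winning configurations that witnesses the win, with one child for each outcome. Create a literal node $(j,b)$ for each $j$, $b$ and value of the extra field, with edges to all literal nodes $(j,1-b)$. Turn each tree node $(q,i,w)$ into a control $(q,i)$. If it is accepting, give it only a loop. Otherwise give it edges to its children, and to the literals $(j,1-w(j))$ with the required extra field, for all $j$, omitting $j=i$ if $q$ scrambles. Add a root with edges to the top of the tree and to all literals $(j,1)$. Interpret $\cc$ in the standard way. Only condition 2 needs checking.

Let $X$ be admissible. We show, from the leaves upwards, that $X$ contains no control. Accepting controls attack themselves. Suppose $X$ contains the control for a non-accepting $(q,i,w)$. Then $X$ attacks its literal successors, and so contains a literal $(j,w(j))$ for each of their addresses $j$. Also, $X$ cannot contain opposite literals. So there is an outcome $(i',w')$ such that $X$ contains no literal $(j,1-w'(j))$ at all. The successors of the child for that outcome are such literals, or controls already shown to lie outside $X$. Thus $X$ does not attack this child, a contradiction. The same argument, with $w=w'=\vec0$, excludes the root.
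\end{proof}

\section{Discussion \& Conclusions}\label{sec:disc}

\subsection{\CML{} and Bisimulation}

Bisimulation does not preserve credulous acceptance, which is one reason for the search for finer equivalences in \cite{gg,gr}. Theorem~\ref{thm:char} tells us exactly how acceptance can change when the arguments of a finite framework are split into bisimilar copies that all have the same status.

\begin{corollary}
Let $F$ be a finite frame and $S$ a set of its nodes. There are a frame $F'$ and a surjective bounded morphism $h\colon F'\to F$ with $\Cred(F')=h^{-1}[S]$ if and only if $\Cred(F)\subseteq S$ and $S$ defends all its members. In that case $F'$ can be chosen finite.
\end{corollary}
\begin{proof}
\fbox{Left-to-right} The preimage of an admissible set is admissible, so $\Cred(F)\subseteq S$. The formula (A1) transfers along $h$, so $S$ defends its members.

\smallskip\noindent\fbox{Right-to-left} Give each node $w$ of $F$ its own atom $p_w$, and put $V(\cc)=S$. Let $\phi$ say that the sets defined by the $p_w$ are non-empty and partition the model, that $\cc$ is equivalent to $\bigvee_{w\in S}p_w$, and that each $p_w$ implies $\bigwedge_{wRv}\lozenge p_v\wedge\square\bigvee_{wRv}p_v$. Then $\phi$ satisfies item 2 of Theorem~\ref{thm:char}. Any finite standard model of $\phi$ provides $F'$ and $h$.
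\end{proof}

\subsection{\CML{} and the Grounded Extension}

The \emph{grounded extension} is the least fixed point of the map sending a set to the set of nodes it defends. It is admissible and is contained in every preferred set. It consists of the arguments that are skeptically accepted under the complete semantics \cite{dung}. Let $\gr$ be a constant denoting it. With $\cc$ and $\gr$ one can express all the justification statuses of Wu and Caminada \cite{wc}: some complete labelling makes an argument \emph{in}, \emph{out} or \emph{undecided} exactly when it satisfies $\cc$, $\lozenge\cc$ or $\neg\gr\wedge\neg\lozenge\gr$, respectively.

\begin{theorem}
The extension of \CML{} by $\gr$ has the finite model property, and its satisfiability problem is \DEXP-complete.
\end{theorem}
\begin{proof}
Hardness is inherited. Given a formula, conjoin to it
\[
\bu\bigl((\gr\leftrightarrow\square\lozenge\gr)\wedge(\gr\to\cc)\wedge(\lozenge\gr\to\neg\cc)\bigr),
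\]
which holds in all intended models. Call the result $\phi$, and treat $\gr$ as an atom. Define inductively a type $t\in T$ with $\gr\in t$ to be \emph{founded} if every demand of $t$ is met by some $s\in T$ such that $s\leadsto t'$ for a type $t'$ founded at an earlier stage. Let (C5) say that all types in $T$ containing $\gr$ are founded.

The types of an intended model satisfy (C5), by induction on the stage at which a node enters the grounded extension. So Proposition~\ref{prop:nec} gives a certificate with (C5). Being founded is monotone in $T$, so (C5) can be added to the deletion procedure of Proposition~\ref{prop:upper}.

Conversely, take a certificate with (C5) and the finite model of Proposition~\ref{prop:suff}. Let $D$ and $D^+$ be the disjoint sets defined there by $\gr$ and $\lozenge\gr$. Replace the successors of each node of $D$ by one node for each demand, of the type $s$ given by foundedness. These nodes lie in $D^+$. Give each of them an extra edge to a node of the corresponding type $t'$. By Fact~\ref{fact:truth}, $\phi$ still holds. By induction on stages, $D$ is now contained in the grounded extension. Since $D$ is a fixed point, the two are equal.

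It remains to check that $\Cred$ has not changed. In the old model $D$ is admissible, and no node of $D^+$ is credulously accepted. So the union of $D$ with any admissible set is admissible. Hence, in both models, every preferred set has the form $D\cup X$ with $X$ disjoint from $D\cup D^+$. Such a set is admissible exactly when $X$ attacks none of its members and attacks all their successors outside $D^+$. This condition involves only edges leaving nodes outside $D\cup D^+$, and those edges were not changed.
\end{proof}

\subsection{Conclusions}

Credulous acceptance can be added to modal logic with the universal modality without losing decidability or the finite model property. The cost is one exponential over the base logic, which is $\mathsf{EXPTIME}$-complete \cite{brv}. The undecidability of the logics of the Poison Game is therefore not forced by the notion that motivated them.

Our results concern \CML, and do not settle the questions about axiomatizing or extending \PML{} that are raised in \cite{gr}. Three questions about \CML{} also remain open. Does it stay decidable with a constant for skeptical acceptance under the preferred semantics? Does it stay decidable with graded modalities, which would prevent us from adding successors freely, or with arbitrary fixpoint operators? Is there a complete calculus for it that uses no fixpoint formulas?

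\end{document}
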